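# Big-World Privacy When Individuals Compete for Places in Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Ligett, Peale and Reingold [8] showed that, given a leaked upper bound $t$ on the number of $\epsilon$-differentially private studies an individual joins, her further privacy loss is at most $2t\epsilon$, however many studies are run. They assume that she participates independently of everyone else. We extend their theorem to adaptively chosen studies that rank the available individuals and fill quotas, so that one participant can alter the samples of many studies she never joins.

Suppose the quotas carry hidden geometric noise of scale $1/\epsilon$, and $\epsilon\le 1/(400\ln(1/\delta'))$, where $\delta'$ is an additive slack. We show that the loss is then at most $\epsilon t^{2/3}$ times a polynomial in $\ln(1/\delta')$. For pure differentially private studies, our precise bound is tight up to a constant factor whenever it is below a small constant and $\delta'\le\epsilon^2$. In the range $\epsilon t^{2/3}\le1$, no data-independent quota noise of the same scale gives a better exponent, even if it is correlated across studies.

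**Keywords and phrases** differential privacy, bounded leakage, composition, dependent participation

## 1 Introduction and Related Work

Composition theorems for differential privacy [3, 4] charge an individual for every computation whose input could depend on her data. In a world with a vast number $k$ of studies this gives little protection, since even her absence from a study may depend on her data. Ligett, Peale and Reingold [8] address this "Big-World" problem by conditioning on a leaked upper bound $t$ on the number of studies she joins. Their Theorem 17 gives the guarantee $(2t\epsilon,2t\delta)$, and they note that other composition bounds can be substituted. Advanced composition gives growth of order $\sqrt t$.

That theorem requires her participation to be independent of the participation of others. Its authors show that arbitrary dependence destroys privacy, and they anticipate extensions to more general settings. We determine the loss for one common kind of dependence.

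### Application: Studies with Quotas

A study often wants the $m$ most suitable volunteers, and a volunteer will only take part a limited number of times. When individual $i$ takes a place, she displaces someone. That person remains available, takes a place in a later study, and displaces someone else. A single participation can therefore change every later sample.

### Our Contributions

We define (Section 2) a Big World with rankings, quotas and personal participation budgets. The model of [8] is the special case without quotas or adaptivity. Each quota receives hidden geometric noise of scale $1/\gamma$, where $\gamma\le\epsilon$. Write $L=\ln(1/\delta')$.

Our main result (Theorem 7) is a bounded-leakage guarantee in which neither parameter depends on $k$ or on the budgets of other individuals. For $\epsilon\le1/(400L)$, it gives loss
$$\epsilon'=O\big(\epsilon\sqrt{tL}+\epsilon^{1/3}(\gamma tL)^{2/3}+\epsilon L^2\big)\tag{1}$$
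with additive term $e^{\epsilon'}(\delta'+O(t\delta))$.

The theorem itself states a finer bound than (1). We prove (Theorem 8) that for $\delta=0$ and $\delta'\le\epsilon^2$, this finer bound is optimal up to a universal constant whenever it is below a small constant. The exponent $2/3$ lies strictly between those of advanced and basic composition. It is not a defect of geometric noise: Theorem 9 obtains it for all data-independent quota noise of scale between $1/\epsilon$ and $t/\epsilon$, until the loss reaches a constant.

Section 4 presents the two tools behind the upper bound, and Section 5 asks how much noise restores the $\sqrt t$ rate. The main proofs are in the appendices.

### Additional Related Work

The closest result on dependent participation is the Reorder-Slice-Compute theorem of Cohen, Lyu, Nelson, Sarlós and Stemmer [2]. Its basic form is our model with every budget equal to one and $\gamma=\epsilon$, and it gives the guarantee $(O(\epsilon L),\delta'+2k\delta)$. They also allow repeated computations on a fixed sample, but each individual is recruited only once. At $t=1$ and $\epsilon\le1/(400L)$, our bound for that process is smaller by a factor of order $\ln L$. Our main concern, however, is the growth in $t$.

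Noisy sample sizes predate [2]; see the discussion there and in [10]. We take from this line of work the idea of realigning two executions by shifting a quota by one. Imola et al. [7] use correlated noise for slices of a single fixed order.

Feldman and Zrnic [5] give adaptive individual privacy accounting, and Hartmann, Bindschaedler and West [6] treat composition when an individual can belong to only a few databases. In both, her presence does not displace anybody. Our induction in Appendix B charges a Rényi-type cost per participation, in the spirit of [5], and uses Hölder's inequality as in [9].

## 2 Model

All sample spaces are countable, and $\mathbb N$ includes $0$.

▶ **Definition 1** (DP [3]). *A mechanism $M$ on finite sets is $(\epsilon,\delta)$-DP if $\Pr[M(S)\in E]\le e^\epsilon\Pr[M(S')\in E]+\delta$ for all events $E$ whenever $|S\triangle S'|\le1$.*

Fix an individual $i$ in a database $D$. Every individual has a *profile*. It contains a unique identifier, her data, any further attributes (such as consent decisions or lottery tickets), and a *budget* in $\mathbb N$. The profile of $i$ is a function of $D$ and of her coins $r_i$. The other profiles are independent of $r_i$. Their joint law is arbitrary, provided it does not depend on $i$'s data.

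▶ **Definition 2** (Quota world). *For $j=1,\dots,k$, an analyst who has seen the earlier outputs chooses a set of eligible profiles, a total order on that set, a target $m\in\mathbb N\cup\{\infty\}$, and an $(\epsilon,\delta)$-DP mechanism $M$. The study then runs as follows.*

1. *A fresh $Z$ is drawn with $\Pr[Z=u]=\rho e^{-\gamma u}$ for $u\in\mathbb N$, where $\rho=1-e^{-\gamma}$.*
2. *An individual is* available *if her remaining budget is positive. The sample $S$ consists of the first $m+Z$ available eligible individuals, or all of them if there are fewer.*
3. *Each member of $S$ spends one unit of budget, and $M(S)$ is published.*

*Noise values, samples and remaining budgets are not published, and remaining budgets are not part of a profile. We write $\overline M(D)$ for the list of outputs. The convention $\gamma=0$ means that every target is $\infty$.*

▶ **Definition 3** (Participation leakage). *A function $P_i(D,r_i,r_p)$, with fresh coins $r_p$, is a* participation leakage function *if, whenever its value is $t$, individual $i$ joins at most $t$ studies with probability one over the remaining randomness.*

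Any upper bound on $i$'s budget is an example. Let $D_i$ differ from $D$ only in $i$'s data, and let $t\ge1$ be a leakage value that has positive probability under both. For an event $E$, bounded-leakage privacy compares
$$p=\Pr[\overline M(D)\in E\mid P_i(D,r_i,r_p)=t],\qquad p'=\Pr[\overline M(D_i)\in E\mid P_i(D_i,r_i,r_p)=t].$$

▶ **Remark 4.** To obtain the setting of [8], let each profile list the studies its owner joins, set all budgets to $k$, and take $\gamma=0$. As in [8], the leakage does not see the coins of the studies. Under adaptivity some such restriction is needed. Suppose one study publishes a fair coin and the next admits those whose secret bit equals it. Then the realized number of participations, together with the coin, reveals the bit.

## 3 The Price of Competition

### 3.1 Why Must Quotas Be Noisy?

▶ **Example 5** (the domino effect, cf. [2]). Let $z_0=i,z_1,\dots,z_k$ have budget one. Study $j$ has exactly one place and ranks $z_{j-1}$ ahead of $z_j$. If $i$ is eligible for the first study, then every study $j$ recruits $z_{j-1}$. Otherwise every study $j$ recruits $z_j$. If each study uses randomized response to report whether it recruited $z_{j-1}$, an observer receives $k$ independent noisy copies of $i$'s eligibility, although $t=1$.

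### 3.2 How Much Privacy Survives?

Throughout, $\epsilon>0$ and $L=\ln(1/\delta')\ge2$.

▶ **Definition 6** (Direct and displacement costs). *Let $\epsilon_{\rm dir}=\epsilon\min\{t,2\sqrt{tL}\}$. For $0<\gamma\le\epsilon\le1$, let*
$$\ell=1+\ln\frac{\min\{1,\epsilon L\}}{\gamma},\qquad \bar\epsilon=\epsilon\Big(1+\frac L\ell\Big),\qquad \tau=\frac{\gamma t}{\bar\epsilon},$$
$$h=\begin{cases}\tau^{2/3}L^{1/3}&\text{if }\tau\ge L,\\ L/\ln(eL/\tau)&\text{if }\tau<L,\end{cases}\qquad \epsilon_{\rm disp}=\bar\epsilon\min\{t,h\}.$$
*For $\gamma=0$, let $\bar\epsilon=\epsilon$ and $\epsilon_{\rm disp}=0$.*

One can think of $\bar\epsilon$ as the cost of displacing one person. Note that $\ell\ge1$, that $\epsilon\le\bar\epsilon\le2\epsilon L$, and that $h$ always lies between $\tau$ and $L$.

▶ **Theorem 7** (Big-World privacy with quotas). *Suppose that $\gamma=0$, or that $0<\gamma\le\epsilon\le1$ and $\bar\epsilon\le1/200$. Let $C=5000$. For every quota world, participation leakage function and event,*
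$$p\le e^{\epsilon'}\big(p'+\delta'+Ct\delta\big),\qquad\text{where }\epsilon'=2\epsilon_{\rm dir}+C\epsilon_{\rm disp}.$$

Bound (1) follows from $h\le\tau^{2/3}L^{1/3}+L$ and $\bar\epsilon\le2\epsilon L$. For $\gamma=\delta=0$, letting $\delta'\to0$ recovers the bound $p\le e^{2t\epsilon}p'$ of [8]. For $\delta>0$, our term $Ce^{\epsilon'}t\delta$ has the same order as their $2t\delta$ only when $\epsilon'=O(1)$. We have not optimized constants.

### 3.3 Can the Bound Be Improved?

In both lower bounds, the studies are non-adaptive and $(\epsilon,0)$-DP, individual $i$ has budget $t$, and the leakage is the constant $t$.

▶ **Theorem 8** (Tightness). *There is a universal $c>0$ with the following property. If $0<\gamma\le\epsilon\le1$, $\delta'\le\epsilon^2$ and $\epsilon_{\rm dir}+\epsilon_{\rm disp}\le c$, then $\bar\epsilon\le1/200$, and some quota world and event satisfy*
$$p>e^{c(\epsilon_{\rm dir}+\epsilon_{\rm disp})}\,p'+3\delta'.$$

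In the construction for $\epsilon_{\rm disp}$, the studies that recruit $i$ publish nothing. All of her loss comes from studies for which she is never eligible.

▶ **Theorem 9** (Other noise). *Let $\Delta$ be an integer with $1/\epsilon\le\Delta\le t/\epsilon$, and suppose $\eta=\epsilon^{1/3}(t/\Delta)^{2/3}\le1$. Replace the geometric noise by integers $Z_1,\dots,Z_{t+1}$ with any fixed joint law such that $\Pr[|Z_j|\le\Delta]\ge1/2$ for each $j$. Read negative quotas as zero. Then some world with $t+1$ studies and some event satisfy $p-p'\ge c\eta$, for a universal $c>0$.*

## 4 Tools for Controlling Displacement

In this section $i$ is absent. Fix the other profiles, the analyst's coins and the event $E$. Replace each infinite target by an integer exceeding the total number of individuals, which changes no sample.

A *state* $B$ is a vector of remaining budgets. Let $V_{\mathbf y}(B)$ be the probability of $E$ when the process is continued from the output history $\mathbf y$ in state $B$. For the study chosen after $\mathbf y$, let $S_n$ be the sample under quota $n$, and set
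$$G(n)=\mathbb E_{y\sim M(S_n)}V_{\mathbf yy}(B-\mathbf 1_{S_n}),\qquad\text{so that}\qquad V_{\mathbf y}(B)=\mathbb E\,G(m+Z).$$

### 4.1 Changing One Budget

The first tool bounds the effect of a whole chain of displacements.

▶ **Lemma 10.** *Let $0<\gamma\le\epsilon\le1$ and $\Phi(v)=24\bar\epsilon\,v^{1-1/L}+7\delta$. If $\|B-\tilde B\|_1\le1$, then $V_{\mathbf y}(B)-V_{\mathbf y}(\tilde B)\le\Phi(V_{\mathbf y}(B))$ for every $\mathbf y$.*

Put $\beta=\delta'+\delta/\bar\epsilon$, and define $\bar V=(V+\beta)/(1+\beta)$ and $\bar G=(G+\beta)/(1+\beta)$.

▶ **Corollary 11.** *If also $\bar\epsilon\le1/200$, then $|\ln\bar G(n+1)-\ln\bar G(n)|\le100\bar\epsilon$ for every history, state and $n$.*

### 4.2 Shifting One Quota

When $i$ takes a place, the others see the quota shifted by one. The laws of $Z$ and $Z+1$ have different supports, so the Rényi divergence of the first from the second is infinite. By Corollary 11, however, we only need to compare them on slowly varying functions.

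▶ **Lemma 12.** *Let $0<\gamma\le b$, let $w$ be an integer with $1\le w\le1/b$, let $\alpha\ge2$, and let $q=\alpha/(\alpha-1)$. Suppose $H:\mathbb N\to(0,1]$ satisfies $|\ln H(u+1)-\ln H(u)|\le b$ for all $u$. Then*
$$(\mathbb EH(Z))^q\le e^{\kappa_2}\,\mathbb E[H(Z+1)^q]\quad\text{and}\quad(\mathbb EH(Z+1))^q\le e^{\kappa_2}\,\mathbb E[H(Z)^q],$$
*where, with $v=5\alpha/w$ and $\psi(v)=e^v-1-v$,*
$$\kappa_2=\min\{2b,\ 4\gamma bw+10\gamma\psi(v)/v\}.$$

The free parameter $w$ explains the exponent. Informally, $t$ shifts cost about $t\gamma bw+\sqrt{t\gamma L/w}$, and the best $w$ makes this $b^{1/3}(\gamma t)^{2/3}L^{1/3}$.

## 5 Applications

### 5.1 Noise of Scale $1/\epsilon$

▶ **Corollary 13.** *Let $\gamma=\epsilon$, $\delta=0$, $\delta'\le\epsilon^2$ and $t\ge L^2$, and let $\epsilon(tL)^{2/3}$ be at most a sufficiently small constant. The least $\epsilon^*$ such that $p\le e^{\epsilon^*}p'+3\delta'$ holds in all quota worlds is*
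$$\epsilon^*=\Theta\big(\epsilon\,(tL)^{2/3}/(\ln L)^{1/3}\big).$$

**Proof.** Here $\epsilon L\le1$ and $L$ is large. Thus $\ell=1+\ln L$ and $\bar\epsilon=\Theta(\epsilon L/\ln L)$. Also $\bar\epsilon\le\epsilon L$, so $L\le\tau\le t$. Hence $\epsilon_{\rm disp}$ has the stated order, and $\epsilon_{\rm dir}=O(\epsilon_{\rm disp})$. Apply Theorems 7 and 8. ◀

### 5.2 Restoring Advanced Composition

Substituting into (1) gives the following.

▶ **Corollary 14.** *If $\epsilon\le1/(400L)$, $t\ge L^3$ and $\gamma=\epsilon(tL)^{-1/4}$, then Theorem 7 gives $\epsilon'=O(\epsilon\sqrt{tL})$.*

Conversely, loss $O(\epsilon\sqrt{tL})$ with additive term $O(\epsilon)$ implies $p-p'=O(\epsilon\sqrt{tL})$. In the range of Theorem 9, this forces $\Delta=\Omega(t^{1/4}/(\epsilon L^{3/4}))$. So in these ranges, and up to powers of $L$, the $\sqrt t$ rate needs data-independent quota noise of scale $t^{1/4}/\epsilon$, and that scale suffices.

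## 6 Future Directions

Our theorems concern studies with one ranking and one quota. It would be useful to treat several interacting quotas, as arise in stratified designs. Theorem 9 does not cover recruitment rules whose randomization depends on the data, and such rules may achieve a different rate. Finally, our constants would need to be reduced before the bound could be used for numerical accounting.

## A Missing Proofs from Section 4

We use memorylessness in the following form. Given $m+Z>a$, the quota $m+Z$ has the law of $n_0+Z$, where $n_0=\max\{m,a+1\}$.

**Proof of Lemma 10.** We use backward induction on the history. For a complete history, $V$ does not depend on the state, so the claim holds. Now assume it for all one-step extensions of $\mathbf y$.

If $|S\triangle S'|\le1$ and $f$ takes values in $[0,1]$, differential privacy gives
$$\mathbb E_{M(S')}f\ge e^{-\epsilon}\,\mathbb E_{M(S)}f-\delta.\tag{2}$$
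Let $|n-n'|=1$, so that $|S_n\triangle S_{n'}|\le1$. By (2), the inductive hypothesis and the concavity of $\Phi$, we have $G(n')\ge e^{-\epsilon}(G(n)-\Phi(G(n)))-\delta$. Therefore
$$G(n)-G(n')\le\epsilon G(n)+\Phi(G(n))+\delta.\tag{3}$$

Define $\tilde S_n$ and $\tilde G$ from $\tilde B$. Whenever $S_n=\tilde S_n$, the inductive hypothesis and concavity give
$$G(n)-\tilde G(n)\le\Phi(G(n)).\tag{4}$$
If this happens for all $n$, Jensen's inequality finishes the step.

Otherwise, some eligible $z$ is available in exactly one of the two states. Let $\sigma=B(z)-\tilde B(z)\in\{\pm1\}$, and let $a$ be the number of available eligible individuals ahead of $z$. For $n\le a$, (4) applies. For $n>a$,
$$\tilde S_n\triangle S_{n+\sigma}=\{z\}\qquad\text{and}\qquad\tilde B-\mathbf 1_{\tilde S_n}=B-\mathbf 1_{S_{n+\sigma}},$$
so (2) gives $\tilde G(n)\ge e^{-\epsilon}G(n+\sigma)-\delta$.

Put $H(u)=G(n_0+u)$ for $u\ge-1$, and $v=\mathbb EH(Z)$. By Jensen's inequality over the events $\{m+Z=n\}$ for $n\le a$ and the event $\{m+Z>a\}$, it suffices to show that
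$$v-e^{-\epsilon}\,\mathbb EH(Z+\sigma)+\delta\le\Phi(v).\tag{5}$$

Let $A(u)=e^{-\epsilon u}$ and $\phi(u)=1-A(u)$ for $u\ge0$, and let $\phi(-1)=0$. We split $H(Z)-H(Z+\sigma)$ using the weights $\phi(Z)$ and $A(Z)$. Since $\phi(0)=0$, reindexing the sum gives
$$\mathbb E\big[\phi(Z)(H(Z)-H(Z+\sigma))\big]=\mathbb E\big[(\phi(Z)-e^{\gamma\sigma}\phi(Z-\sigma))H(Z)\big]\le\epsilon v.$$
Indeed, the coefficient of $H(Z)$ is at most $\phi(Z)-\phi(Z-1)\le\epsilon$ when $\sigma=1$, and at most $1-e^{-\gamma}\le\epsilon$ when $\sigma=-1$.

For the other part, let $\nu=\mathbb E[A(Z)^L]$, and note that $\mathbb EA(Z)\le1/(1+e^{-\gamma})\le3/4$. By (3) and Hölder's inequality,
$$\mathbb E\big[A(Z)(H(Z)-H(Z+\sigma))\big]\le\epsilon v+24\bar\epsilon\,\nu^{1/L}v^{1-1/L}+6\delta.$$
So the left side of (5) is at most $3\epsilon v+24\bar\epsilon\,\nu^{1/L}v^{1-1/L}+7\delta$. As $v\le v^{1-1/L}$, it remains to check that $1-\nu^{1/L}\ge\epsilon/(8\bar\epsilon)$.

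Let $r=\min\{1,\epsilon L\}/\gamma\ge1$. Then
$$\frac1\nu=1+\frac{1-e^{-\epsilon L}}{e^\gamma-1}\ge1+\frac r4\ge(er)^{1/8}=e^{\ell/8}.$$
Hence $1-\nu^{1/L}\ge1-e^{-\ell/(8L)}\ge1/(1+8L/\ell)\ge\epsilon/(8\bar\epsilon)$. ◀

**Proof of Corollary 11.** Considering $v\ge\delta'$ and $v<\delta'$ separately shows that $v^{1-1/L}\le e(v+\delta')$. So (3) gives $G(n)-G(n')\le67\bar\epsilon\,(G(n)+\beta)$. Thus $\bar G(n')\ge(1-67\bar\epsilon)\bar G(n)\ge e^{-100\bar\epsilon}\bar G(n)$ whenever $|n-n'|=1$. ◀

**Proof of Lemma 12.** Jensen's inequality gives both claims with the factor $e^{qb}\le e^{2b}$.

For the other bound, let $I=\mathbf 1\{Z<w\}$ and $\pi=\mathbb EI=1-e^{-\gamma w}$. Since $\gamma w\le1$, we have $0.63\gamma w\le\pi\le\gamma w$. We start from the identity
$$\mathbb EH(Z)=\rho H(0)+(1-\rho)\,\mathbb EH(Z+1).$$
When $I=1$, we have $e^{-bw}H(Z)\le H(0)\le e^{bw}H(Z+1)$. Substituting these bounds into $H(0)=\mathbb E[IH(0)]/\pi$ yields
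$$\mathbb EH(Z)\le\mathbb E[\Lambda_1H(Z+1)],\qquad\Lambda_1=1-\rho+\rho e^{bw}I/\pi,$$
$$\mathbb EH(Z+1)\le\mathbb E[\Lambda_2H(Z)],\qquad\Lambda_2=e^\gamma(1-\rho e^{-bw}I/\pi).$$
Each weight satisfies $0\le\Lambda\le e^{\zeta+\xi I}$, with $(\zeta,\xi)=(-\rho,\rho e^{bw}/\pi)$ and $(\gamma,-\rho e^{-bw}/\pi)$ respectively. In both cases $|\xi|\le5/w$. Also $\zeta+\pi\xi\le2\gamma bw$, because $e^{bw}-1\le2bw$ and $\gamma-\rho e^{-bw}\le\gamma^2/2+\gamma bw$. Therefore
$$\ln\mathbb E[\Lambda^\alpha]\le\alpha\zeta+\pi(e^{\alpha\xi}-1)=\alpha(\zeta+\pi\xi)+\pi\psi(\alpha\xi)\le2\alpha\gamma bw+\gamma w\psi(v).$$
Hölder's inequality gives $(\mathbb E[\Lambda f])^q\le(\mathbb E[\Lambda^\alpha])^{1/(\alpha-1)}\,\mathbb E[f^q]$ for $f\ge0$. The claims follow from $1/(\alpha-1)\le2/\alpha$. ◀

## B Details on the Upper Bound

We need two standard facts about distributions $P$ and $Q$.

**Clipping** (cf. [4]). If $P$ and $Q$ satisfy the $(\epsilon,\delta)$ inequality in both directions, then some distribution $\tilde P$ with $e^{-\epsilon}Q\le\tilde P\le e^\epsilon Q$ is within total variation $\delta$ of $P$. To see this, clip $P$ to that band. This removes mass at most $\delta$ and adds mass at most $\delta$. Then restore total mass one inside the band, by only adding or only removing mass.

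**Rényi bound.** If $e^{-\epsilon}Q\le P\le e^\epsilon Q$, then the Rényi divergence of order $\alpha$, in either direction, is at most $\kappa_1=\min\{\epsilon,\alpha\epsilon^2/2\}$ [1, Proposition 3.3]. By Hölder's inequality, for $f\ge0$ and $q=\alpha/(\alpha-1)$,
$$(\mathbb E_Pf)^q\le e^{\kappa_1}\mathbb E_Q[f^q]\qquad\text{and}\qquad(\mathbb E_Qf)^q\le e^{\kappa_1}\mathbb E_P[f^q].\tag{6}$$

**Proof of Theorem 7.** We may assume $\epsilon'<L$, since otherwise $e^{\epsilon'}\delta'\ge1$.

*Step 1: fixing the profiles.* Conditioning on the leakage affects only $(r_i,r_p)$. Fix the other profiles and the analyst's coins, whose law is the same under $D$ and $D_i$. By averaging, it suffices to prove the inequality for any two profiles $x,x'$ of $i$ that each join at most $t$ studies almost surely. Starting $i$'s remaining budget at the smaller of her budget and $t$ then changes nothing.

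Consider the execution with $x$. Whenever the sample is $S\cup\{x\}$, replace the output law by its clipped version $\tilde M(S)$, which is within a factor $e^{\pm\epsilon}$ of $M(S)$. At most $t$ steps on any path are modified, so the probability of $E$ changes by at most $t\delta$.

Let $W_{\mathbf y}(B,n)$ be the probability of $E$ in the modified process, rescaled by $v\mapsto(v+\beta)/(1+\beta)$. Here $B$ is the state of the others and $n$ is the remaining budget of $x$.

*Step 2: comparing with the world without $i$.* Fix $\alpha\ge2$. For $\gamma>0$, take $\kappa_2$ from Lemma 12 with $b=100\bar\epsilon\le1/2$ and any admissible $w$. For $\gamma=0$, take $\kappa_2=0$ and $Z=0$. Let $\kappa=\kappa_1+\kappa_2$. We claim that
$$W_{\mathbf y}(B,n)^q\le e^{n\kappa}\,\bar V_{\mathbf y}(B)\qquad\text{and}\qquad\bar V_{\mathbf y}(B)^q\le e^{n\kappa}\,W_{\mathbf y}(B,n).\tag{7}$$
For complete histories $W=\bar V\le1$, so (7) holds. For the inductive step, convexity of $v\mapsto v^q$ lets us condition on whether the quota is large enough to recruit $x$. This is an event about the noise, and it has the same probability in both worlds.

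If $x$ is not recruited, both worlds make the same transition. Then (7) follows from the inductive hypothesis and Jensen's inequality.

Otherwise $n\ge1$, and the quota exceeds the number $a$ of available eligible individuals ahead of $x$. So it has the law of $n_0+Z$. Put $S(u)=S_{n_0-1+u}$ and
$$H(u)=\bar G(n_0-1+u),\qquad K(u)=\mathbb E_{y\sim\tilde M(S(u))}W_{\mathbf yy}(B-\mathbf 1_{S(u)},n-1).$$
The conditional value is $\mathbb EK(Z)$ with $x$, and $\mathbb EH(Z+1)$ without her. By (6) and the inductive hypothesis,
$$K(u)^q\le e^{n\kappa-\kappa_2}H(u)\qquad\text{and}\qquad H(u)^q\le e^{n\kappa-\kappa_2}K(u).$$
By Corollary 11, Lemma 12 applies to both $H^{1/q}$ and $H$. (If $\gamma=0$, then $H$ is constant and its conclusion is trivial.) Hence
$$(\mathbb EK(Z))^q\le e^{n\kappa-\kappa_2}\big(\mathbb E[H(Z)^{1/q}]\big)^q\le e^{n\kappa}\,\mathbb EH(Z+1),$$
$$(\mathbb EH(Z+1))^q\le e^{\kappa_2}\,\mathbb E[H(Z)^q]\le e^{n\kappa}\,\mathbb EK(Z).$$
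This proves (7).

Both $W$ and $\bar V$ are at least $\delta'/(1+\delta')\ge e^{-1.1L}$. Taking logarithms in (7) at the start of the process gives
$$|\ln W-\ln\bar V|\le t\kappa_1(\alpha)+t\kappa_2(\alpha)+\frac{1.1L}{\alpha-1}.\tag{8}$$

*Step 3: choosing parameters.* For fixed $w$, both $\kappa_1$ and $\kappa_2$ are nondecreasing in $\alpha$. Taking $\alpha=\min\{\alpha_1,\alpha_2\}$ therefore bounds (8) by $T_1+T_2$, where
$$T_j=t\kappa_j(\alpha_j)+\frac{1.1L}{\alpha_j-1}.$$
Infinite orders are understood as limits.

If $\epsilon_{\rm dir}=t\epsilon$, take $\alpha_1=\infty$. Otherwise take $\alpha_1-1=\sqrt{L/t}/\epsilon$, which exceeds $4$ because $\epsilon'<L$. This gives $T_1\le(5/8+1.1)\epsilon\sqrt{tL}$. In both cases $T_1\le\epsilon_{\rm dir}$.

If $\gamma=0$ or $t\le h$, take $\alpha_2=\infty$, which gives $T_2\le200\epsilon_{\rm disp}$. Otherwise define
$$(\omega,v)=\begin{cases}\big((L/\tau)^{1/3},\,(L/\tau)^{1/3}\big)&\text{if }\tau\ge L,\\ \big(1,\,\ln(eL/\tau)\big)&\text{if }\tau<L.\end{cases}$$
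Then $h=L/(\omega v)$, and $\epsilon'<L$ implies $\omega v>50b$. In both cases $\omega/b\ge2$. So $w=\lfloor\omega/b\rfloor\ge\omega/(2b)$ is admissible, and $\alpha_2=vw/5\ge\omega v/(10b)>5$. It follows that $1.1L/(\alpha_2-1)\le1375\bar\epsilon h$. Moreover,
$$t\kappa_2(\alpha_2)\le\bar\epsilon\tau\big(4\omega+10\psi(v)/v\big)\le32\bar\epsilon h.$$
For $\tau\ge L$ this uses $\psi(v)\le v^2$ and $\tau\omega=h$. For $\tau<L$ it uses $\psi(v)\le eL/\tau$ and $\tau\le h$.

Thus $|\ln W-\ln\bar V|\le\lambda:=\epsilon_{\rm dir}+1500\epsilon_{\rm disp}$.

*Step 4: conclusion.* The same bound holds for $x'$, with the same $\bar V$. Undoing the rescaling and the clipping gives
$$p\le e^{2\lambda}(p'+t\delta)+(e^{2\lambda}-1)\beta+t\delta\le e^{2\lambda}\big(p'+\delta'+2t\delta+2\lambda\delta/\bar\epsilon\big).$$
Finally, $2\lambda\le\epsilon'$ and $2\lambda\le3002\,t\bar\epsilon$. ◀

## C Details on the Matching Lower Bound

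In Appendices C and D, everyone except $i$ has budget one. The studies are described for the database $D$. Under $D_i$, individual $i$ is eligible for none of them.

We use the following *threshold test*. Suppose $f(S)$ changes by at most one when a person is added to $S$. Output $1$ with probability $\frac12e^{-\epsilon(T-f(S))_+}$, and output $0$ otherwise. This is $(\epsilon,0)$-DP: the probability of $1$ changes by a factor of at most $e^\epsilon$, and that of $0$ by a factor of at most $2-e^{-\epsilon}\le e^\epsilon$.

**Proof of Theorem 8.** We first check that $\bar\epsilon\le3c$. If $\ell>L$, then $\bar\epsilon\le2\epsilon\le2\epsilon_{\rm dir}$. If $\ell\le L$, then $eL/\tau\le2L^2e^\ell\le e^{3L}$, so $h\ge1/3$ and $\bar\epsilon\le3\epsilon_{\rm disp}$. Also $L\ge2\ln(1/\epsilon)\ge2\ln(1/c)$. Choosing $c$ small, we may thus assume that $\bar\epsilon$, $\epsilon_{\rm dir}$ and $\epsilon_{\rm disp}$ are at most $10^{-3}$, and that $L$ exceeds any given constant.

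Call a world and event *$\eta$-separating* if some $\Gamma\ge e^{-L/3}$ satisfies $p'\le\Gamma$ and $p-p'\ge\eta\Gamma$. Suppose $\epsilon/200\le\eta\le1$. Since $\epsilon\ge e^{-L/2}$, this gives
$$p-e^{\eta/4}p'\ge\eta\Gamma/2\ge e^{-5L/6}/400>3\delta'.\tag{9}$$
It is enough to obtain (9) once with $\eta=\Omega(\epsilon_{\rm dir})$ and once with $\eta=\Omega(\epsilon_{\rm disp})$.

*Step 1: the direct cost.* Run $t$ studies without quotas, for which only $i$ can be eligible. Each publishes a random sign, with mean $\epsilon/2$ if its sample is nonempty and mean $0$ otherwise.

Split the signs into $d=\min\{t,\lfloor L/9\rfloor\}$ blocks, each of size at least $t/(2d)$. Under $D_i$, the Paley–Zygmund inequality shows that a block of size $n$ sums to at least $\sqrt n/2$ with probability at least $3/32>e^{-3}$. Let $E$ be the event that the total $\Sigma$ is at least $\sqrt{td/8}$. Then $p'\ge e^{-L/3}$.

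On $E$, since $\epsilon\sqrt t\le\epsilon_{\rm dir}$, the log-likelihood ratio is at least
$$\epsilon\Sigma/2-t\epsilon^2/4\ge\epsilon\sqrt{td}/8\ge\epsilon_{\rm dir}/56.$$
Taking $\Gamma=p'$, this world is $(\epsilon_{\rm dir}/56)$-separating.

*Step 2: displacing and measuring.* Let $s=1+\lfloor L/(30\ell)\rfloor$ and $\lambda=s\epsilon$. Then $\bar\epsilon/31\le\lambda\le\bar\epsilon$ and $1\le\lambda/\gamma\le e^{\ell-1}$. The parameters $t'\le t$, $w$ and $T$ are chosen later.

For $j\le t'$, study $j$ has target $1$ and publishes nothing. It ranks $i$ first, followed by a fresh group of $w$ people. Under $D$, it leaves $Y_j=(w-Z_j)_+$ of them unrecruited. Put
$$F=\sum_jY_j,\qquad K=|\{j:Y_j>0\}|.$$
The total number left over is $F$ under $D$, and $F-K$ under $D_i$.

Let $R_0$ consist of these groups together with $n$ more people. Let $R_1,\dots,R_s$ be fresh groups of size $|R_0|$. Now run $s$ further studies. The $l$-th ranks $R_{l-1}$ ahead of $R_l$, and has target $|R_0|$ and noise $Z'_l$. If $X_{l-1}$ members of $R_{l-1}$ remain, it recruits all of them and leaves $X_l=(X_{l-1}-Z'_l)_+$ members of $R_l$. It applies the threshold test to $|S\cap R_{l-1}|$ with threshold $n+T$.

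Let $E$ be the event that all $s$ tests output $1$. As $n\to\infty$, dominated convergence gives $p\to\mathbb Eg(F-T)$ and $p'\to\mathbb Eg(F-K-T)$, where
$$g(u)=2^{-s}\,\mathbb E\exp\Big(-\epsilon\sum_{l=0}^{s-1}(Z'_1+\dots+Z'_l-u)_+\Big).$$
Since (9) ends in a strict inequality, we may work with these limits.

The function $g$ is nondecreasing. It satisfies $g(u)\le g(0)e^{\lambda u}$, with equality for $u\le0$. Since $\mathbb Ee^{-\lambda Z}\ge\gamma/(\gamma+\lambda)$,
$$g(0)=2^{-s}\prod_{l=1}^{s-1}\mathbb Ee^{-l\epsilon Z}\ge\frac12\Big(\frac\gamma{4\lambda}\Big)^{s-1}\ge\frac12e^{-2\ell(s-1)}\ge\frac12e^{-L/15}.$$
Let $\Gamma=g(0)e^{-\lambda T}\,\mathbb Ee^{\lambda F}$, and let $\mathbb E^*$ denote expectation under the law tilted by $e^{\lambda F}$. The properties of $g$ give $p'\le p\le\Gamma$ and
$$p-p'\ge\Gamma\;\mathbb E^*\big[(1-e^{-\lambda K})\mathbf 1\{F\le T\}\big].\tag{10}$$

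*Step 3: choosing $w$ and $T$.* Suppose $r_0$ satisfies
$$\max\{1,\gamma t'\}\le r_0\le\min\{t',1/\lambda\}.\tag{11}$$
Under the tilted law the $Y_j$ are i.i.d., and the odds of $Y_j>0$ are
$$o(w)=\rho\sum_{d=1}^we^{(\lambda+\gamma)d}.$$
Note that $o(1)\le9\gamma$ and $o(w+1)\le9o(w)$. Take the least $w\ge1$ with $o(w)\ge r_0/t'$. Then $o(w)\le9r_0/t'$, so $r:=\mathbb E^*K$ lies in $[r_0/2,9r_0]$. From $o(w)\ge\frac\gamma{2\lambda}(e^{\lambda w}-1)$ we get
$$v:=\lambda w\le\ln\big(1+18\lambda r_0/(\gamma t')\big).\tag{12}$$

Under the tilt by $e^{\theta F}$, for any $\theta\in[0,\lambda]$, we have $\operatorname{Var}_\theta F\le rw^2$. Set $T=\mathbb E^*F+5w\sqrt r$. The tilted probability of $F>T$ is at most $1/25$, by Chebyshev's inequality. The tilted probability of $K\ge r/2$ is at least $r/(4+4r)\ge1/12$, by Paley–Zygmund. So (10) gives
$$p-p'\ge\Gamma(1-e^{-\lambda r_0/4})/24\ge\Gamma\lambda r_0/200.$$

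To bound $\Gamma$, let $J=r\min\{v,v^2\}$. The quantity
$$\lambda\,\mathbb E^*F-\ln\mathbb Ee^{\lambda F}=\int_0^\lambda\theta\operatorname{Var}_\theta F\,d\theta$$
is at most $rv^2$, and it is also at most $\lambda\,\mathbb E^*F\le rv$. Since $r\ge1/2$, we have $v\sqrt r\le\sqrt2J+1$. Hence $\Gamma\ge g(0)e^{-9J-5}$. For large $L$, the limiting probabilities are therefore $(\lambda r_0/200)$-separating whenever $J\le L/100$.

*Step 4: choosing $t'$ and $r_0$.* Suppose first that $\min\{t,h\}\ge1000$. Take $t'=t$ and $r_0=\min\{t,h\}/1000$. The only part of (11) that is not immediate is $\gamma t=\bar\epsilon\tau\le h/1000$.

- If $\tau<L$, it follows from $\tau\le h$.
- If $\tau\ge L$, then $h\le\tau\le t$ and $\tau\le h^2$, so $\bar\epsilon\tau\le\epsilon_{\rm disp}h\le h/1000$.

By (12), $v\le\ln(1+h/\tau)$. For $\tau\ge L$, this gives $J\le9r_0(h/\tau)^2\le0.009L$. For $\tau<L$, it gives $J\le9r_0\ln(eL/\tau)\le0.009L$. So (9) holds with $\eta=\lambda r_0/200=\Omega(\epsilon_{\rm disp})$.

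Suppose instead that $\min\{t,h\}<1000$, so that $\epsilon_{\rm disp}=O(\bar\epsilon)$. If $\ell\ge L/1000$, then $\bar\epsilon=O(\epsilon)=O(\epsilon_{\rm dir})$, and Step 1 suffices. Otherwise take $t'=r_0=1$. Then $r\le1$, and (12) gives $J\le v\le\ell+2\le L/100$. So (9) holds with $\eta=\lambda/200=\Omega(\epsilon_{\rm disp})$. ◀

## D Details on Arbitrary Quota Noise

**Proof of Theorem 9.** Let $\sigma=t/(\epsilon\Delta)\ge1$, so that $\eta=\epsilon\sigma^{2/3}$. Let $w=\lceil\sigma^{-1/3}/\epsilon\rceil$. The hypotheses give $1\le\sigma^{-1/3}/\epsilon\le\Delta$. Hence $w\le\Delta$ and $w\le2\sigma^{-1/3}/\epsilon$. Define the periodic, 1-Lipschitz function
$$f(u)=\big(w-\operatorname{dist}(u,4\Delta\mathbb Z)\big)_+.$$
Draw $a_1,\dots,a_t$ independently and uniformly from $\{0,\dots,4\Delta-1\}$. We build a world from these values and bound $p-p'$ on average over them. Some fixed choice then does at least as well.

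Study $j\le t$ has target $2\Delta$ and publishes nothing. The eligible individuals are $i$ and a fresh group $C_j$ of $3\Delta$ people, and $i$ is ranked behind $\min\{a_j,3\Delta\}$ of them. The last study has no quota and recruits everyone remaining in the groups. It applies the threshold test to
$$\sum_jf\big(3\Delta-|S\cap C_j|-a_j\big).$$
Let $E$ be the event that it outputs $1$.

Let $N_j=(2\Delta+Z_j)_+$. Under $D_i$, study $j$ recruits $X_j=\min\{N_j,3\Delta\}$ members of $C_j$, and the statistic equals $F=\sum_jf(X_j-a_j)$. Under $D$, it recruits one fewer exactly when $a_j<N_j\le3\Delta$. Since $f$ vanishes on $[w,3\Delta]$, the statistic under $D$ equals $F+K$, where
$$K=|\{j:N_j\le3\Delta\text{ and }1\le N_j-a_j\le w\}|.$$

Condition on the whole noise vector. The residues of $X_j-a_j$ modulo $4\Delta$ are independent and uniform. So the mean $\mu$ of $F$ does not depend on the noise, and
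$$\operatorname{Var}F\le tw^3/(2\Delta)\le4/\epsilon^2.$$
Thus $|F-\mu|\le20/\epsilon$ with conditional probability at least $99/100$.

With probability at least $1/3$, at least $t/4$ indices $j\le t$ have $|Z_j|\le\Delta$. Each such index contributes to $K$ independently with probability $w/(4\Delta)$. For such a noise vector, $K$ is a sum of independent indicators with mean at least $\sigma^{2/3}/16$. By Paley–Zygmund, $K\ge\sigma^{2/3}/32$ with conditional probability at least $1/68$.

So with overall probability at least $\frac13(\frac1{68}-\frac1{100})$, both $|F-\mu|\le20/\epsilon$ and $\epsilon K\ge\eta/32$ hold. Take the threshold $T=\mu+21/\epsilon$. On this event, replacing $F$ by $F+K$ raises the probability of output $1$ by at least $\frac12e^{-41}\eta/32$. Outside the event it does not lower that probability, because $K\ge0$. Therefore $p-p'\ge c\eta$. ◀
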